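# Two Queries Suffice for Every Convex Loss Class: One Algorithm and a Tight Price

Claude

*Autonomous unpublished manuscript*

## Abstract

The attainable regret in online convex optimization depends on the class of losses, and known fast algorithms are designed for particular classes. We show that two function values per round suffice for all bounded classes at once. One polynomial-time algorithm, which is told nothing about the class, has regret $\mathrm{poly}(d,\log T)\,(V(T)+1)$ on every interval. Here $V$ is the minimax *static, full-information* regret of any class containing the losses. For a known class, we determine the worst-case price of $k\ge2$ queries up to logarithmic factors and an additive term: it is $d^2/\min(k,d)$. This upper bound is strongly adaptive. The matching lower bound shows that polynomially many queries still lose a factor of order $d$. All results are for adaptive adversaries, and the upper bounds need no Lipschitz, smoothness or curvature assumption.

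## 1 Introduction

In online convex optimization, a player repeatedly picks a point of a convex body and pays a convex loss selected by an adversary. Regret compares her with the best fixed point. Adaptive regret [1, 2] makes this comparison on every time interval, and so measures how well she follows a changing environment.

Lu, Zhang, Chen, Zhang, Woodruff and Hazan [3] asked how many evaluations of the loss adaptivity requires. One is too few [2], and they showed that two give $\widetilde O(\sqrt{|I|})$ regret on each interval $I$. They identified the use of exp-concavity under such feedback as an open difficulty.

Exp-concavity is only one source of fast rates. Others are mixability, curvature of the domain, and various intermediate conditions. A player who sees two numbers per round may not know which of these holds. We therefore ask:

> *Can one algorithm with two queries attain the full-information rate of every class of convex losses, and what is the unavoidable price?*

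We give such an algorithm and determine the price for known classes. Our starting point is that small full-information regret, whatever its cause, forces a bound on the variance of loss differences. Two queries measure exactly such a difference.

### 1.1 Our Results

Let $V(\tau)$ be the full-information minimax regret of the class at horizon $\tau$.

First, we give a polynomial-time two-query algorithm whose adaptive regret is at most $\mathrm{poly}(d,\log T)(V(T)+1)$ for every class simultaneously (Theorem 2). We know of no earlier algorithm with this property, even under full information. In particular, its adaptive regret is polylogarithmic in $T$ for exp-concave losses and for portfolio selection.

Next, we find the dimension dependence when the class is known. With $k$ queries and $m=\widetilde\Theta(d^2/\min(k,d))$, the regret on each interval is $O\big(m\,(V(\lceil|I|/m\rceil)+d)\big)$ (Theorem 3). The factor $m$ is optimal up to logarithms (Theorem 4). The familiar Lipschitz and strongly convex examples would suggest $d/k$.

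**Table 1:** Regret on an interval $I$. Logarithms are omitted, as is the dimension in the first three rows.

| Algorithm | Losses | Regret | Feedback |
|---|---|---|---|
| [4] | strongly convex | $1$, for $I=[T]$ | 2 values |
| [4] | smooth exp-concave | $1$, for $I=[T]$ | $d+1$ values |
| [5] | three standard classes, unknown which | $\sqrt{\lvert I\rvert}$ or $1$ | gradients |
| [3] | Lipschitz | $d\sqrt{\lvert I\rvert}$ | 2 values |
| **Theorem 2** | any class, unknown | $\mathrm{poly}(d)(V(T)+1)$ | 2 values |
| **Theorem 3** | any class, known | $m(V(\lceil\lvert I\rvert/m\rceil)+d)$ | $k$ values |

### 1.2 Related Work

**Multi-Point Feedback.** The model is due to Agarwal, Dekel and Xiao [4]. Sharper bounds followed for Lipschitz [6] and strongly convex [7] losses. For finitely many experts, Saad and Blanchard [8] obtain constant regret for exp-concave losses from two observations. With one query, strongly convex losses already force $\sqrt T$ regret [9].

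**Fast Rates and Universal Algorithms.** Bernstein conditions are a standard route to fast rates [10], and [11] gives a partial converse in statistical learning. MetaGrad [12] and its adaptive relatives [5] use gradients to adapt to convexity, exp-concavity, strong convexity or stochastic Bernstein conditions. Their guarantees concern these particular properties.

**Techniques.** Theorem 2 borrows restarts after negative regret, and the use of curvature to pay for smoothing, from bandit convex optimization [13, 14]. Its chain of combiners follows an idea of Kapralov and Panigrahy [15]. Theorem 3 combines exploration by optimization [16, 17] with fixed share [18] and a regularized form of Maronna's scatter estimator [19]. Theorem 4 hides a direction behind a wall, as in lower bounds for parallel optimization [20].

## 2 Settings and Preliminaries

Let $K\subset\mathbb R^d$ be a convex body, $T\ge2$, $\delta\in(0,1/2]$ and $L=\lceil\log_2(dT/\delta)\rceil$. The letter $C$ denotes absolute constants, and "poly" denotes fixed polynomials in $d$ and $L$. We write $|\cdot|$ for the Euclidean norm, $\mathbb B$ for its unit ball, and $Pg$ for the integral of $g$ under $P$.

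**Assumption 1.** Every loss $f:K\to\mathbb R$ is continuous and convex, with $\max f-\min f\le1$.

### 2.1 The Query Model

In round $t$, the adversary chooses $f_t$ knowing the past but not the player's current randomness. The player chooses $k$ points in parallel, observes $f_t$ at all of them, and pays for the first one, $x_t$. This is the model of [3]. For an interval $J$, put
$$F_J(u)=\sum_{t\in J}\big(f_t(u)-f_t(x_t)\big),\qquad \mathrm{Reg}(J)=-\min_K F_J,\qquad \Delta_J=F_J+\mathrm{Reg}(J).$$
The function $\Delta_J$ depends only on the losses.

### 2.2 The Full-Information Value

For a finitely supported distribution $P$ on a class $\mathcal F$, let $\Delta_P(x)=Pf(x)-\min_uPf(u)$. Define
$$V(\tau)=V_{\mathcal F}(\tau)=\inf_{\text{algorithms}}\ \sup_P\ \mathbb E\sum_{t\le\tau}\Delta_P(x_t),$$
where the losses are i.i.d. from $P$ and each is revealed entirely after its round. This is at most the adversarial full-information minimax regret, so our upper bounds also hold with that quantity in place of $V$.

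**Lemma 1.** For every class, every such $P$, all $x,u\in K$ and every $\tau\ge1$,
$$P(f(x)-f(u))^2\le129\,(V(\tau)+1)\Big(\Delta_P(x)+\Delta_P(u)+\frac{8V(\tau)}\tau\Big).$$

The *Bernstein number* of a sequence $f_1,\dots,f_T$ is the least $B\ge1$ such that
$$\sum_{t\in J}(f_t(x)-f_t(u))^2\le B\big(\Delta_J(x)+\Delta_J(u)+B\big)\tag{1}$$
for all intervals $J$ and all $x,u\in K$. Applying Lemma 1 to empirical distributions gives $B\le129(V_{\mathcal F}(T)+1)$ for every class $\mathcal F$ containing the sequence.

### 2.3 Standard Tools

**Log-concavity** [21]. Marginals of log-concave laws are log-concave. A real log-concave $X$ has $\Pr(X\ge\mathbb EX)\ge1/e$, density at most $1/\sqrt{\operatorname{Var}X}$, and $\Pr(|X|>t\sqrt{\mathbb EX^2})\le e^{1-t}$.

**Sampling** [22]. Suppose $r\mathbb B\subset K\subset D\mathbb B$ has a membership oracle, and $U$ is an evaluable convex function with range at most $R$. The density proportional to $e^{-U}$ can be sampled within total variation $\varepsilon$ using a number of arithmetic operations and oracle calls polynomial in $d$ and $\log(D(R+1)/r\varepsilon)$.

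**Concentration** [23]. Each of the following fails with probability at most $2e^{-\lambda}$.

- An adapted sum with terms in $[0,b]$ and the sum of its conditional means are each at most twice the other plus $2b\lambda$.
- For fixed $v$, a martingale with increments bounded by $b$ either has total conditional variance above $v$, or has absolute value at most $2\sqrt{v\lambda}+2b\lambda$.

## 3 Adaptive Regret for an Unknown Class

We reduce the problem to a bandit with $n=2d(2d+1)L$ changing arms. An *arm* $a$ is a distribution on $K$, and $F(a)$ denotes the mean of $F$ under it. *Scouts* propose arms, and a master plays a mixture of them.

For a box $Q=\prod_i[l_i,h_i]$, let $Q_i^-$ and $Q_i^+$ be its facets at $l_i$ and $h_i$. Identify these sets with their uniform distributions, and put
$$\ell_Q[F](u)=(d+1)F(Q)+\sum_{i=1}^d\frac{(u_i-h_i)F(Q_i^+)-(u_i-l_i)F(Q_i^-)}{h_i-l_i}.\tag{2}$$

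The algorithms use a scale $\sigma$, a small constant $c$, large constants $C_1,C_2$, and
$$\omega=\frac c{d^4},\quad\Lambda=5dL,\quad N=\Big\lceil\frac{128\Lambda}\omega\Big\rceil,\quad\gamma=\frac1{2N},$$
$$S=2\sigma\sqrt{Nn},\quad A=C_2\sigma Nn^2L,\quad M=\frac A\omega,\quad\beta_0=\frac1{nT}.$$

**Algorithm 1: Universal Two-Query Learner**

1. Set $\sigma=C_1nL$.
2. Start a *stage*. Reset the clock and start scouts $j=0,\dots,L-1$, where scout $j$ divides time into *blocks* of $2^j$ rounds. Their arms occupy slots $1,\dots,n$, longer blocks first. Slot 1 always has weight $\beta_1=1$. An arm entering any other slot gets weight $\beta_0$.
3. In round $t$, let $p^1=e_1$ and $p^i=(1-\beta_i)p^{i-1}+\beta_ie_i$. Draw a slot from $p^n$ and play $x_t$ drawn from its arm. Independently draw a uniform slot $i_t$ and query $y_t$ drawn from its arm.
4. Set $\hat r_t=n\,(f_t(y_t)-f_t(x_t))\,e_{i_t}$.
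5. For $i\ge2$, let $z_i=(\langle p^{i-1},\hat r_t\rangle-\hat r_t(i))/S$ and update $\beta_i\leftarrow\min\{1,\beta_i(1+z_i)\}$. If this arm has just reached one of the levels $2\beta_0,4\beta_0,8\beta_0,\dots$ for the first time, halve its weight.
6. For each arm $a$, let $\hat F(a)$ and $\hat W(a)$ be the sums of its coordinate of $\hat r$, and of the square of that coordinate, since it entered. If some $\hat W(a)>\sigma^2$, double $\sigma$ and go to line 2. Otherwise pass $\hat F$ to the scouts and go to line 3.

**Algorithm 2: Sub-routine: Scout**

1. At the start of each block, and after every $N$ updates within it, start a *phase* with $U=0$.
2. Start an *epoch*. Choose affine coordinates in which the density $\rho\propto e^{-U}$ on $K$ has covariance between $I$ and $2I$, and mean $\bar u$ with $\|\bar u\|_1\le1/(1600d)$.
3. Let $s=1/(8d)$ and $\mathcal C=[-s,s]^d$. The arms of the epoch are the $2d$ half-cubes $\mathcal C\cap\{\pm u_i\ge0\}$ and the $2d$ facets of each.
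4. As soon as one of these arms has $\hat F(a)\ge A$, let $\hat\phi=\max_Q\ell_Q[\hat F]$ over the half-cubes, update
$$U\leftarrow(1-\gamma)(U+\hat\phi/M)-\gamma\Lambda,$$
and end the epoch. An epoch also ends, without an update, when its block ends.

**Theorem 2 (One algorithm for all classes).** Algorithm 1 uses two queries per round. With probability at least $1-\delta$,
$$\max_I\mathrm{Reg}(I)\le\mathrm{poly}(d,L)\cdot B,$$
where $B$ is the Bernstein number of the realized losses. Hence the bound $\mathrm{poly}(d,L)(V_{\mathcal F}(T)+1)$ holds for every class $\mathcal F$ containing them. Given a membership oracle and $r\mathbb B\subset K\subset D\mathbb B$, each round takes time polynomial in $d$, $L$ and $\log(D/r)$.

For $\alpha$-exp-concave losses with $\alpha\le1$ we have $V(T)=O((d/\alpha)\log T)$ [24], so the adaptive regret is $\mathrm{poly}/\alpha$. For portfolio selection, restrict to weights at least $1/(dT)$ and divide the losses by $\log(dT)$. The restriction costs $O(1)$ regret.

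### 3.1 Proof Sketch

**Step 1:** Formula (2) is an average of tangent planes, so a scout maintains a convex lower bound on $F$. If the master keeps up with the scout's arms, every update decreases $\int e^{-U}$ by a definite amount. This certifies regret at most $\mathrm{poly}\cdot\sigma$ against all of $K$. On a completed phase, the master beats every fixed point.

**Step 2:** While an arm $b$ is alive, the master gains only $O(A)$ on it. So scouts with longer blocks cannot complete a phase during its life. Scouts with shorter blocks may propose many arms, but an arm acquires weight only after earning a proportional gain, which the halving rule locks in. The peak weights of all arms met by $b$ therefore sum to at most poly.

**Step 3:** Every arm is within $\mathrm{poly}\cdot\sigma$ of optimal on every part of its life. By (1) and Step 2, $\hat W(b)\le\mathrm{poly}\cdot B(\sigma+B)$ up to a concentration error. Doubling thus stops at $\sigma\le\mathrm{poly}\cdot B$.

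## 4 The Price of $k$ Queries

When the class is known, the polynomial can be determined, and the bound scales with the length of the interval.

**Theorem 3 (Upper bound).** Fix a class $\mathcal F$ and $k\ge2$, and let $m=d^2L^2/\min(k,d)$. There is a $k$-query algorithm such that, with probability at least $1-\delta$, all intervals satisfy
$$\mathrm{Reg}(I)\le Cm\big(V_{\mathcal F}(\lceil|I|/m\rceil)+d\big).$$
The same holds if the player pays the average loss of her queries, as in [4].

By minimax duality, we may suppose that the player has a prior $P$ on the next loss. She plays near its minimizer $x$ and measures random directional derivatives. If these look alike under $P$ and another distribution $Q$, we perturb $Q$ until its mean gradient at $x$ matches that of $P$. Then $x$ is nearly optimal for the perturbed distribution, and Lemma 1 bounds the cost of the perturbation.

**Theorem 4 (Lower bound).** Let $C$ be a sufficiently large constant, $k\ge1$, $B\ge1$, $\lambda=C\log(2dkB)$ and $d\ge C\lambda$. There are a class on a Euclidean ball and a horizon $T\le d^5B^2$ with these properties.

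- With full information, follow-the-leader has regret $O(B\lambda^2)$ on every sequence of length at most $T$.
- Every $k$-query algorithm has $\mathbb E\,\mathrm{Reg}([T])\ge d^2B/(32\min(k,d))$ against some adaptive adversary.

Since $B$ may be any power of $d$, no polynomial additive term can compensate for a factor smaller than $m$ by more than logarithms.

## 5 Conclusions

Two queries recover the full-information rate of every bounded convex class, efficiently and without knowledge of the class. For known classes, the worst-case factor is $\widetilde\Theta(d^2)$ with two queries and $\widetilde\Theta(d)$ with $d$ to $\mathrm{poly}(d)$ queries. Three limitations remain.

**Combining the two upper bounds:** The polynomial in Theorem 2 has large degree, and its bound uses $V(T)$ rather than $V(|I|)$. The algorithm of Theorem 3 needs the class and is not efficient.

**Oblivious adversaries:** The adversary in Theorem 4 reacts to past queries. The price may be smaller without this power.

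**The additive term:** We have not shown that the term $md$ in Theorem 3 is necessary.

## A Proof of Lemma 1

Notation introduced in an appendix is local to it.

Let $r=f(x)-f(u)$, $\bar r=r-Pr$, $v=P\bar r^2$ and $\Delta=\Delta_P(x)+\Delta_P(u)$. Put $\lambda=1/(64(V(\tau)+1))$ and $P_\pm=(1\pm\lambda\bar r)P$. Every $z\in K$ satisfies
$$\Delta_{P_+}(z)+\Delta_{P_-}(z)\ge P_+[f(z)-f(u)]+P_-[f(z)-f(x)]\ge\lambda v-\Delta.$$

The Hellinger affinity of $P_+$ and $P_-$ is $P\sqrt{1-\lambda^2\bar r^2}\ge1-\lambda^2v$. By Le Cam's inequality, their $t$-fold products have common mass at least $\frac12(1-\lambda^2v)^{2t}$. This is at least $1/4$ for $t\le1/(4\lambda^2v)$.

Suppose $\lambda v>2\Delta$. Summing over rounds gives
$$V(\tau)\ge\frac{\lambda v}{16}\min\Big\{\tau,\frac1{4\lambda^2v}\Big\}=\min\Big\{\frac{\tau\lambda v}{16},\,V(\tau)+1\Big\},$$
so $\lambda v\le16V(\tau)/\tau$. In all cases, then, $\lambda v\le2\Delta+16V(\tau)/\tau$. Finally $Pr^2\le v+\Delta$, because $|Pr|\le\min(1,\Delta)$. ∎

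## B Proof of Theorem 2

The *life* of an arm is its epoch, and a *prefix* is an initial segment of its life. For an interval $J$ in the life of $a$, let $\hat F_J(a)$ and $\hat W_J(a)$ be the sums over $J$. Let
$$W_J(a)=\sum_{t\in J}w_t(a),\qquad w_t(a)=\mathbb E\big[(f_t(Y)-f_t(x_t))^2\mid\text{past},f_t\big],$$
where $Y\sim a$ is independent of $x_t$.

### Step 1: Concentration

Since $\sigma\ge n$, the stopping rule gives $\hat W_J(a)\le2\sigma^2$. We claim that with probability $1-\delta/2$, for all arms $a$ and all $J$ in their lives,
$$\hat W_J(a)\le2nW_J(a)+\frac{\sigma^2}2,\qquad|\hat F_J(a)-F_J(a)|\le\xi,\qquad\Big|\sum_{t\in J}\langle p^n_t,\hat r_t\rangle\Big|\le\xi,\tag{3}$$
where $\xi=C\sigma L$.

Take a union bound over slots, deterministic intervals and the at most $T$ values of $\sigma$, so that $\lambda=O(L)$ in Section 2.3. If $a$ is in slot $i$, then $\hat r_t(i)^2\le n^2$ has conditional mean $nw_t(a)$. For large $C_1$, this gives the first inequality and also $nW_J(a)\le5\sigma^2$.

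The other two sums are martingales with increments at most $2n$. The increments of the first have conditional variance at most $nw_t(a)$. Those of the second have conditional variance at most
$$n\,\mathbb E(f_t(x_t')-f_t(x_t))^2\le4nw_t(a),$$
where $x'_t$ is an independent copy of $x_t$. Freedman's inequality proves (3).

The rest of the regret analysis is deterministic on this event. We take $C_2$ large enough that $\xi\le\gamma A$ and $\xi\le A/(C'd^2)$, for a large constant $C'\ge100$.

### Step 2: A lower bound from the arms

Work in the coordinates of an epoch. Every one-dimensional marginal of $\rho$ has density at most 1. So $\rho\{\langle e,u-\bar u\rangle\ge1/4\}\ge1/\mathrm e-1/4>0$ for each unit vector $e$. Thus $K\supset\bar u+\frac14\mathbb B$, and $\mathcal C$ lies in the interior of $K$.

Let $F$ be convex. Integration by parts in each coordinate shows that
$$\ell_Q[F](u)=\mathbb E_{Y\sim Q}\big[F(Y)+\langle\nabla F(Y),u-Y\rangle\big]\le F(u).$$
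So $\phi=\max_Q\ell_Q[F]\le F$, where $Q$ ranges over the half-cubes. For a half-cube, the absolute values of the coefficients in (2) sum to at most
$$\kappa(u)=16d(1+\|u\|_1).$$

**Lemma 5.** There is a number $\mu$ such that
$$\mathbb E_\rho\phi\ge\mu+\ell_{\mathcal C}[F](\bar u)-\ell_{\mathcal C}[F](0),$$
and every arm belongs to a group of at most four arms whose average $F$-value is at most $\mu$.

*Proof.* Let $\varphi_i(t)$ be the mean of $F$ on the slice $u_i=t$ of $\mathcal C$. It is convex, so
$$\varphi_i(0)\le F(\mathcal C),\qquad G_i:=\tfrac12(\varphi_i(s)+\varphi_i(-s))-F(\mathcal C)\ge0.$$
Put $\mu=F(\mathcal C)+\sum_iG_i$. By (2), $\ell_{\mathcal C}(0)=F(\mathcal C)-\sum_iG_i$.

Choose $i$ with $G_i$ largest, and let $\ell_\pm$ be the affine functions of the two half-cubes in direction $i$. Their average is $\ell_{\mathcal C}$. The $i$th slope of $\ell_+-\ell_-$ is
$$\frac{\varphi_i(s)+\varphi_i(-s)-2\varphi_i(0)}s\ge\frac{2G_i}s.$$
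A variable with density at most 1 has mean distance at least $1/4$ from any point. Therefore
$$\mathbb E_\rho\phi\ge\ell_{\mathcal C}(\bar u)+\tfrac12\mathbb E_\rho|\ell_+-\ell_-|\ge\ell_{\mathcal C}(\bar u)+2dG_i\ge\ell_{\mathcal C}(\bar u)+2\sum_jG_j.$$

The groups are as follows.

- Two opposite half-cubes have average $F(\mathcal C)$.
- Two opposite facets of $\mathcal C$ have average $F(\mathcal C)+G_i$.
- A middle slice has value $\varphi_i(0)$.
- For $j\ne i$, the four half-facets $\{u_j=\pm s,\ \pm u_i\ge0\}$ have average $F(\mathcal C)+G_j$. ∎

### Step 3: The scouts

**Lemma 6.** Suppose that, up to some time, every prefix of every arm of a scout has $\hat F\ge-A/100$. Then up to that time $F_H\ge-M\Lambda$ on $K$ for each initial segment $H$ of a phase. Moreover $F_H\ge M$ on $K$ for each phase $H$ that completes its $N$ updates.

*Proof.* The stopping rule gives $\hat F\le A+n$ on prefixes. By (3), every prefix therefore has $F(a)\ge-A/50$ and $|F(a)|,|\hat F(a)|\le2A$.

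Let $H$ be the part of the phase before the current epoch, and let $Z$ be the uniform average of $e^{-U}$ over $K$. We maintain
$$MU\le F_H,\qquad Z\le1.$$
Both hold initially, and $U$ is always convex.

*Size of $U$.* The invariant gives $U\le T$. So $U\le(1-1/T)U(u)+1$ on $(1-1/T)u+K/T$, a set of relative volume $T^{-d}$. Hence
$$(1-1/T)\,U(u)\ge-\log Z-d\log T-1.\tag{4}$$
In particular $U+\Lambda\ge1$.

*Growth of $U$.* Suppose $U(w)\le\min U+1$. The map $h(x)=x+(w-x)/(d+1)$ raises $U$ by at most 1 and has Jacobian at least $1/\mathrm e$. For $X\sim\rho$ this gives $\mathbb E|h(X)|\le \mathrm e^2\,\mathbb E|X|\le C\sqrt d$, so $|w|\le Cd^{3/2}$. Convexity along the segment from a minimizer of $U$ to $u$ then gives $|u|\le Cd^{3/2}(1+U(u)-\min U)$. Thus $\kappa\le Cd^3(U+\Lambda)$, and for small $c$,
$$\omega\kappa\le\tfrac14(U+\Lambda).\tag{5}$$

*Within an epoch.* Let $J$ be a prefix of the epoch, and let $\phi$ be the lower bound for $F_J$ from Step 2. Both $|\phi|/M$ and $|\hat\phi|/M$ are at most $2\omega\kappa\le\frac12(U+\Lambda)$. So
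$$F_{H\cup J}/M\ge U+\phi/M\ge-\Lambda,$$
which is the first claim.

*Validity of an update.* We have $|\hat\phi-\phi|\le\xi\kappa$. By (5) and $\xi\le\gamma A$,
$$\frac{\xi\kappa}M\le\frac\gamma4(U+\Lambda)\le\gamma\Big(U+\frac{\hat\phi}M+\Lambda\Big).$$
Hence the updated function is at most $U+\phi/M\le F_{H\cup J}/M$.

*Progress of an update.* Some arm has $F_J(a)\ge0.99A$, and all have $F_J(a)\ge-A/50$. Lemma 5 gives $\mu\ge0.93A/4$.

The slopes of $\ell_{\mathcal C}$ are at most $16dA$, so $|\ell_{\mathcal C}(\bar u)-\ell_{\mathcal C}(0)|\le A/100$. The log-concave tail bound and Jensen's inequality give $\mathbb E_\rho e^{\kappa/(Cd^2)}\le2$. So $\xi\,\mathbb E_\rho\kappa\le A/20$, and altogether $\mathbb E_\rho\hat\phi\ge A/8$.

Using $e^{-x}\le1-x+x^2e^{|x|}$ and taking $c$ small,
$$\mathbb E_\rho e^{-\hat\phi/M}\le1-\frac\omega8+C\omega^2d^4\le e^{-\omega/16}.$$
By concavity of $x^{1-\gamma}$, the new value $Z^+$ satisfies
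$$\log Z^+\le(1-\gamma)\Big(\log Z-\frac\omega{16}\Big)+\gamma\Lambda\le(1-\gamma)\log Z-\frac\omega{64}.$$
This preserves $Z\le1$. After $N$ updates, $\log Z\le-\omega N/128\le-\Lambda$. Then (4) gives $U\ge1$, which is the second claim. ∎

### Step 4: The master

Let $J$ be a prefix of an arm $b$ in slot $i$. Since $\langle p^l,\hat r\rangle=\langle p^{l-1},\hat r\rangle-S\beta_lz_l$, each round satisfies
$$\hat r(i)=\langle p^n,\hat r\rangle+S\sum_{l>i}\beta_lz_l-S(1-\beta_i)z_i.\tag{6}$$
Here $z_1=0$, and all $|z_l|\le n/S\le1/2$.

Let $D_J$ be the total weight removed by halvings in slots $l>i$ during $J$. The update adds $\beta_lz_l$ to the weight before capping and halving. In each slot, the weight present at the start of $J$ and the initial weights of later arms sum to at most 2. Hence
$$\sum_J\sum_{l>i}\beta_lz_l\ge D_J-2n.$$

For the last term of (6), use $\Psi(\beta)=\log\beta-\beta$, which is largest at 1. Multiplication by $1+z$ raises $\Psi$ by at least $(1-\beta)z-z^2$. Capping does not lower it. Each of the at most $\log_2(nT)$ halvings lowers it by at most $\log2$. Thus
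$$\sum_J(1-\beta_i)z_i\le2\log(nT)+\sum_Jz_i^2.$$
Summing (6) and using (3),
$$\hat F_J(b)\ge SD_J-\xi-S\Big(2n+2\log(nT)+\sum_Jz_i^2\Big).\tag{7}$$

**Claim.** At most $2Nn$ arms occupy slots $1,\dots,i$ during $J$, and $\hat F_J(b)\ge SD_J-A/100$.

We use induction on the last round $t$ of $J$, simultaneously for all arms. By the induction hypothesis, Lemma 6 applies up to round $t-1$.

The blocks are nested, so $J$ lies in a single block of each scout that owns a slot $l\le i$. Suppose $J$ meets more than $2N$ epochs of such a scout. Excluding the first and last leaves at least $2N-1$ consecutive epochs that ended with updates. These contain a completed phase $H\subset J$ ending before $t$, and Lemma 6 gives $F_H(b)\ge M$. But $F_H(b)$ is a difference of two earlier prefix values, so it is at most $4A<M$. This contradiction proves the count.

The vector $\hat r_t$ has at most one nonzero coordinate. Hence
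$$S^2\sum_Jz_i^2\le\sum_{l\le i}\sum_J\hat r_t(l)^2\le2Nn\cdot2\sigma^2=S^2.$$
For large $C_2$, (7) now proves the claim.

Lemma 6 therefore applies throughout. Every block consists of completed phases and at most one initial segment of a phase. Every interval $I$ within a stage is a disjoint union of at most $2L$ blocks. So
$$\mathrm{Reg}(I)\le R:=2LM\Lambda\le\mathrm{poly}\cdot\sigma.\tag{8}$$

### Step 5: The doubling stops

Suppose a stage ends because $\hat W_J(b)>\sigma^2$ for a prefix $J$ of an arm $b$ in slot $i$. For each arm $a$ alive during $J$, let $J_a$ be the intersection of its life with $J$, and let $\bar\beta_a$ be its largest weight used in $J_a$.

If the highest level an arm has reached is $2^j\beta_0$, its weight is below $2^{j+1}\beta_0$, and at least $2^{j-1}\beta_0$ was removed from it. So an arm born during $J$ has $\bar\beta_a$ at most $2\beta_0$ plus four times its removals in $J$. The claim gives $SD_J\le3A$, and hence
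$$\sum_a\bar\beta_a\le2Nn+3n+4D_J\le\mathrm{poly}.$$

Both $F_{J_a}(a)$ and $F_{J_a}(b)$ are at most $4A$. By (8), both $\Delta_{J_a}(a)$ and $\Delta_{J_a}(b)$ are at most $2R$. In each round of $J_a$, arm $a$ is played with probability at most $\bar\beta_a$. Integrating (1) over $x\sim a$ and $u\sim b$ yields
$$W_J(b)\le\sum_a\bar\beta_a\,B(4R+B)\le\mathrm{poly}\cdot B(\sigma+B).$$
By (3), $\sigma^2\le4nW_J(b)$. Therefore $\sigma\le\mathrm{poly}\cdot B$.

Every stage thus has $\sigma\le\mathrm{poly}\cdot B$. Split an arbitrary interval at the stage boundaries and sum (8) over the geometrically increasing scales. This proves the regret bound.

**Running time.** Each $U$ is a constant plus a nonnegative combination of at most $N$ maxima of $2d$ affine functions, and its range is at most $T+\Lambda$. By Section 2.3, polynomially many samples give the coordinates in line 2 of Algorithm 2, with total failure probability at most $\delta/2$. On a failure event, the sampler is stopped at its time limit and infeasible queries are replaced by a fixed point of $K$. All other operations are explicit. ∎

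## C Proof of Theorem 3

We write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

### Step 1: Reduction to one round

A *plan* is a randomized one-round procedure that makes queries and records an observation. Let $O_Q$ be the law of that observation when $f\sim Q$. The following is a fixed-share, multi-scale version of the argument in [17].

**Lemma 7.** Let $\mathcal F_0$ and $\mathcal J$ be finite. Each $j\in\mathcal J$ has parameters $\epsilon_j\ge0$ and $\Gamma_j\ge1$, and a payoff $r_j\in[-1,1]$ depending on the plan and the loss. Suppose each distribution $P$ on $\mathcal F_0$ has a plan with
$$Q\Big[r_j+\frac{r_j^2}{4\Gamma_j}\Big]\le\epsilon_j+\Gamma_jH^2(O_Q,O_P)\qquad\text{for all }j,Q.$$
Then some algorithm using these plans guarantees, with probability $1-\delta$, that for all $I$ and $j$,
$$\sum_{t\in I}r_{t,j}\le\epsilon_j|I|+C\Gamma_j\log(|\mathcal J|T/\delta).$$

*Proof.* Let $Y_j=\exp((r_j-\epsilon_j)/4\Gamma_j)$. The hypothesis and $e^x\le1+x+x^2$ for $|x|\le1$ give $QY_j\le1+H^2(O_Q,O_P)/4$.

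Maintain a distribution $q$ on $\mathcal J$, initially uniform. A *move* is a plan together with a map from observations to distributions $q'$. It updates
$$q^+=(1-1/T)q'+\frac1{T|\mathcal J|}.$$
Its cost against $(j,f)$ is $\mathbb E\big[Y_j+\sqrt{q_j/q_j^+}\big]$, which is bounded.

Let $\nu$ be a prior on $(j,f)$, with loss marginal $P$ and conditionals $Q_j$. Take $Q_j=P$ if $\nu_j=0$. Use the plan for $P$, and put
$$\Lambda_j=\frac{dO_{Q_j}}{dO_P},\qquad\bar\Lambda=\sum_jq_j\Lambda_j,\qquad q'_j=\frac{q_j\Lambda_j}{\bar\Lambda}.$$
Let $\bar H=\sum_j\nu_jH^2(O_{Q_j},O_P)$ and $b=\sum_j\nu_j\sqrt{\Lambda_j}$. Since $\sum_j\nu_j\Lambda_j=1$, we have $b\le1$. By Cauchy–Schwarz,
$$\mathbb E_\nu\sqrt{q_j/q_j'}=O_P\big[b\sqrt{\bar\Lambda}\big]\le\sqrt{O_Pb}=\sqrt{1-\bar H/2}\le1-\bar H/4.$$
As $(1-1/T)^{-1/2}\le1+1/T$, the average cost is at most $2+1/T$.

By separation in $\mathbb R^{\mathcal J\times\mathcal F_0}$, some finite mixture of moves costs at most $2+2/T$ against every $(j,f)$. Play this mixture. Continuity in $q$ and the slack allow a piecewise constant, hence measurable, choice.

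By AM–GM, $Y_j^{1/2}(q_j/q_j^+)^{1/4}$ has conditional mean at most $1+1/T$. Its product over any interval thus has mean at most $\mathrm e$. The ratios $q_j/q_j^+$ telescope to at least $1/(T|\mathcal J|)$. Markov's inequality and a union bound finish the proof. ∎

### Step 2: The plan

Let $\iota=1/T$ and $\bar k=\min(k-1,d)$. By John's theorem, we may assume $\frac1{2d}\mathbb B\subset K\subset\frac12\mathbb B$.

Replacing $u$ by $(1-\iota)u\in K_1:=(1-\iota)K$ raises a loss by at most $\iota$. On $K_2=K_1+\frac\iota{4d}\mathbb B$, all subgradients have norm at most $G=4d/\iota$. Put $\varrho=\iota/G$, and take a $\varrho$-net $\mathcal U$ of $K_1$, with $\log|\mathcal U|=O(dL)$.

All queries of a round will lie within $2\varrho$ of a point $x\in K_1$. Up to $O(1)$ in total, it therefore suffices to bound sums of $r=f(x)-f(u)$ for $u\in\mathcal U$.

Given $P$, let $\xi$ be uniform in $\mathbb B$, and let $x$ minimize $P\,\mathbb E_\xi f(\cdot+\varrho\xi)$ on $K_1$. We regard $P$ and $Q$ as laws of $(f,\xi)$, with $\xi$ independent of $f$. Put $g=\nabla f(x+\varrho\xi)$ and $z=g-Pg$. Convexity and first-order optimality give
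$$f(x)-f(u)\le\langle z,x-u\rangle+2\iota\qquad(u\in K_1).$$
So any probability $Q'$ on $(f,\xi)$ with finitely many losses has $\Delta_{Q'}(x)\le|Q'z|+3\iota$.

Fix $\tau$, and let $B=129(V(\tau)+1)$ and $\epsilon=8V(\tau)/\tau$. Lemma 1 gives $Q'[r+r^2/B]\le2\Delta_{Q'}(x)+\epsilon$. By homogeneity, every such positive measure of mass at most 3 satisfies
$$Q'[r+r^2/B]\le2|Q'z|+3\epsilon+18\iota.\tag{9}$$

For $D\in\{2^{-i}:0\le i<L\}$, let $\Sigma\succ0$ maximize
$$\frac Dd\log\det\Sigma-P\log(1+z^\top\Sigma z)-\iota^2\operatorname{tr}\Sigma.$$
A maximizer exists because the objective tends to $-\infty$ at the boundary of the cone and at infinity. With $y=\Sigma^{1/2}z$ and $w=1/(1+|y|^2)$, stationarity reads
$$P[wyy^\top]+\iota^2\Sigma=\frac DdI.\tag{10}$$
In particular $P[1-w]\le D$ and $\Sigma\preceq\iota^{-2}I$.

The plan draws $D$ uniformly, draws standard Gaussian vectors $N_1,\dots,N_{\bar k}$, and puts $v_i=\Sigma^{1/2}N_i$. For a small $\theta\le\varrho$, it queries $x_0=x+\varrho\xi$ and $x_i=x_0+\theta v_i/|v_i|$. It records $D$, the vectors $N_i$, and
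$$\hat s_i=|v_i|\frac{f(x_i)-f(x_0)}\theta-\langle Pg,v_i\rangle+\zeta_i,\qquad\zeta_i\sim\mathrm{Unif}[-\theta,\theta]\text{ independently}.$$

As $\theta\to0$, $\hat s_i$ tends in $L^1$ to $s_i=\langle y,N_i\rangle$, uniformly in $f$, $P$ and $D$. Indeed, the error of the difference quotient in a unit direction $e$ lies between 0 and $\langle\nabla f(x_0+\theta e)-g,e\rangle$. Its mean is thus at most $2G$ times the total variation between the laws of $x_0$ and $x_0+\theta e$.

### Step 3: The observations control three weighted moments

Define
$$\psi_0(s)=\int_0^\infty(1-\cos ts)\,te^{-t^2/2}dt,\qquad\psi_1(s)=\int_0^\infty\sin(ts)\,e^{-t^2/2}dt.$$
Both are 2-Lipschitz and bounded in absolute value by $2\min(1,|s|)$. For a unit vector $a$, let $\varphi_0,\varphi_1,\varphi_2$ be the averages over $i$ of
$$\psi_0(s_i),\qquad\langle a,N_i\rangle\psi_1(s_i),\qquad\tfrac12(\langle a,N_i\rangle^2-1)\psi_0(s_i).$$

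Differentiate $\mathbb Ee^{\mathrm it\langle N,y\rangle}=e^{-t^2|y|^2/2}$ in $y$ up to twice, and integrate in $t$. This shows that the conditional means of these statistics given $(f,\xi)$ are, respectively,
$$1-w,\qquad w\langle a,y\rangle,\qquad w^2\langle a,y\rangle^2.$$
Their conditional variances are at most $C\min(1,|y|^2)/\bar k\le C(1-w)/\bar k$. Choose $\theta$ so that replacing $s_i$ by $\hat s_i$ changes each statistic by at most $\iota$ in $L^2$.

Fix $Q$, and let $h=LH^2(O_Q,O_P)+\iota$. Conditionally on any $D$, the squared Hellinger distance is at most $h$. Assume for now that $C_0d^2h/\bar k\le1$, for a large constant $C_0$. Let $D$ be the least power of two that is at least this number. It belongs to our list, and $h\le D/\bar k$.

The inequality $|(Q-P)\varphi|\le H(P,Q)\sqrt{2(P+Q)\varphi^2}$, applied to the observed statistics, gives
$$|(Q-P)\varphi_j|\le C\sqrt{h\,(P+Q)\varphi_j^2}+Ch.\tag{11}$$

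For $j=0$, the conditional second moment is at most $C(1-w)$. Solving (11) with $P[1-w]\le D$ gives
$$(P+Q)[1-w]\le CD.\tag{12}$$

For $j=1,2$, the conditional second moment is at most $w^2\langle a,y\rangle^2+C(1-w)/\bar k$. By (10), $P[w^2\langle a,y\rangle^2]\le D/d$. Solving (11) for $j=2$ therefore gives $(P+Q)[w^2\langle a,y\rangle^2]\le CD/\bar k$. Substitute this back into (11) and maximize over $a$:
$$|(Q-P)[wy]|,\ \ \|(Q-P)[w^2yy^\top]\|_{\rm op}\ \le\ C\sqrt{hD/\bar k}\ \le\ \frac D{2d}.\tag{13}$$
The last inequality holds for large $C_0$, since the other constants do not depend on it.

### Step 4: Matching the mean gradient

Let $\tilde Q=wQ+(1-w)P$, a positive measure of mass at most 2. Since $Py=0$, we have $b:=\tilde Qy=(Q-P)[wy]$. By (10) and (13),
$$\Xi:=\tilde Q[wyy^\top]+\iota^2\Sigma=\frac DdI+(Q-P)[w^2yy^\top]\succeq\frac D{2d}I.$$

Put $\alpha=-\Xi^{-1}b$, $\chi=w\langle\alpha,y\rangle$ and $Q'=(1+\chi)\tilde Q$. Then $|\alpha|\le1$, $|\chi|\le1/2$, and
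$$\tilde Q\chi^2\le b^\top\Xi^{-1}b\le Cdh/\bar k.$$
Moreover $Q'y=-\iota^2\Sigma\alpha$, so $|Q'z|\le\iota$.

Using (9), $Q'\ge\tilde Q/2$ and AM–GM,
$$\tilde Qr=Q'r-\tilde Q[\chi r]\le3\epsilon+20\iota-\frac{\tilde Qr^2}{4B}+B\,\tilde Q\chi^2.$$
By (12), $\|Q-\tilde Q\|_1\le CD$. Hence
$$Q\Big[r+\frac{r^2}{4B}\Big]\le3\epsilon+\frac{Cd(B+d)}{\bar k}\,h.\tag{14}$$
If $C_0d^2h/\bar k>1$, then (14) holds trivially, because its left side is at most $5/4$.

### Step 5: Conclusion

By Arzelà–Ascoli, $\mathcal F$ has a finite subset $\mathcal F_0$ that approximates every loss uniformly on $K_2$, up to an additive constant, to any prescribed accuracy.

The step $\theta$ does not depend on $\mathcal F_0$. Because of the noise $\zeta_i$, we can choose the accuracy so that replacing a loss by its approximation changes the observation by at most $\delta/(2T)$ in total variation, and each payoff by at most $\iota$. By coupling, it suffices to treat losses in $\mathcal F_0$ with confidence $\delta/2$.

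Apply Lemma 7 to $\mathcal J=\mathcal U\times[T]$, with $j=(u,\tau)$. By (14), we may take $\Gamma_j=Cd(B+d)L/\bar k$ and $\epsilon_j=3\epsilon+\Gamma_j\iota$. For all $I$ and $\tau\le T$, this gives
$$\mathrm{Reg}(I)\le C\Big(\frac{|I|V(\tau)}\tau+\frac{d^2L^2}{\bar k}(V(\tau)+d)\Big).$$
Take $\tau=\lceil|I|/m\rceil$. ∎

## D Proof of Theorem 4

Put
$$\bar k=\min(k,d),\quad\sigma=d^{-2},\quad T=\Big\lfloor\frac{dB^2}{\bar k\sigma^2}\Big\rfloor,\quad\varepsilon=2\sqrt{\lambda/d},\quad\kappa=\frac1{2\varepsilon^2}\ge1,\quad K=4\sigma\sqrt d\,\mathbb B.$$
For a unit vector $v$, let $A_v=vv^\top+\kappa(I-vv^\top)$. The class $\mathcal F$ consists of the losses satisfying Assumption 1 for which some $v$ has both of these properties:

- $f-\frac1{8B}\|\cdot\|_{A_v}^2$ is convex.
- $f$ is $7\sqrt\lambda$-Lipschitz in $\|\cdot\|_{A_v}$.

### Step 1: Full information

Let $A_t$ be the matrix of $f_t$ and $S_t=\sum_{s\le t}A_s$. Let $\mu_t$ be the top eigenvalue of $X_t=S_t^{-1/2}A_tS_t^{-1/2}$. Consecutive leaders satisfy
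$$\frac1{8B}\|x_t-x_{t+1}\|_{S_t}^2\le f_t(x_t)-f_t(x_{t+1})\le7\sqrt{\lambda\mu_t}\,\|x_t-x_{t+1}\|_{S_t}.$$
By the be-the-leader inequality, the regret is $O(B\lambda\sum_t\mu_t)$.

Now $S_t\preceq\kappa tI$, and $A_t$ equals $\kappa I$ on a hyperplane. So $X_t$ has at least $d-1$ eigenvalues of size at least $1/t$. For $t\ge2$,
$$\frac{\det S_{t-1}}{\det S_t}=\det(I-X_t)\le e^{-\mu_t}(1-1/t)^{d-2}.$$
Since $\det S_1=\kappa^{d-1}$ and $\det S_T\le(\kappa T)^d$, telescoping gives $\sum_t\mu_t\le1+\log(\kappa T^2)=O(\lambda)$.

### Step 2: A wall with a hidden valley

Define
$$h_v(x)=\max\{\langle y,x\rangle:|y|\le1,\ \langle y,v\rangle\le\varepsilon\}.$$
This function is nonnegative, convex and 1-Lipschitz. Write $a=\langle v,x\rangle$ and $x_\perp=x-av$. Then $h_v(x)=|x|$ if $a\le\varepsilon|x|$, and otherwise $h_v(x)=\varepsilon a+\sqrt{1-\varepsilon^2}\,|x_\perp|$.

In the first region, the Hessian of $h_v^2/2$ is $I$. In the second, decompose a direction orthogonally as $e=\alpha v+\beta x_\perp/|x_\perp|+e'$. The second derivative along $e$ is at least
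$$(\varepsilon\alpha+\sqrt{1-\varepsilon^2}\,\beta)^2+(1-\varepsilon^2)|e'|^2\ge\tfrac14|e-\alpha v|^2-\varepsilon^2\alpha^2.$$

The distributional Hessian of a convex function dominates its almost-everywhere Hessian. So for every centre $o$, the function $\frac12|x|^2+\frac\kappa2h_v(x-o)^2-\frac18\|x\|_{A_v}^2$ is convex.

### Step 3: An idealized game

Draw $u\sim\mathcal N(0,\sigma^2I)$ and independent $\zeta_t\sim\mathcal N(0,I)$. Let $\hat u_t$ be the player's posterior mean of $u$, and answer her queries using
$$f_t^0(x)=\langle\zeta_t-u/B,x\rangle+\frac{|x|^2+\kappa|x-\hat u_t|^2}{2B}.$$

She observes a projection of $\zeta_t-u/B$ of rank at most $\bar k$. Given her history and current queries, $\delta_t=u-\hat u_t$ is therefore distributed as $\mathcal N(0,\Sigma_t)$, with
$$\Sigma_t\preceq\sigma^2I,\qquad\operatorname{tr}\Sigma_t^{-1}\le\frac d{\sigma^2}+\frac{T\bar k}{B^2}\le\frac{2d}{\sigma^2}.$$
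Thus $\operatorname{tr}\Sigma_t\ge d\sigma^2/2$.

With $v_t=\delta_t/|\delta_t|$, measure her regret using
$$f_t(x)=\langle\zeta_t-u/B,x\rangle+\frac{|x|^2+\kappa h_{v_t}(x-\hat u_t)^2}{2B}.$$
Since $h_{v_t}(\delta_t)=\varepsilon|\delta_t|$ and $\kappa\varepsilon^2=1/2$,
$$\mathbb E[f_t(x_t)-f_t(u)]\ge\frac{\mathbb E|x_t-u|^2-\frac12\mathbb E|\delta_t|^2}{2B}\ge\frac{\mathbb E\operatorname{tr}\Sigma_t}{4B}\ge\frac{d\sigma^2}{8B}.$$
The expected total is at least $d^2B/(16\bar k)$.

### Step 4: The real game

Let $\mathcal E$ be the event that $|u|\le2\sigma\sqrt d$ and that, for every round $t$ and each of its queries $x$,
$$\tfrac12\sigma\sqrt d\le|\delta_t|\le2\sigma\sqrt d,\qquad|\zeta_t|\le2\sqrt d,\qquad|\langle\zeta_t,v_t\rangle|\le\sqrt\lambda,$$
$$\langle\delta_t,x-\hat u_t\rangle\le\sigma\sqrt\lambda\,|x-\hat u_t|.$$
Gaussian concentration gives $\Pr(\mathcal E^c)=O\big(T(ke^{-\lambda/2}+e^{-\Omega(d)})\big)$.

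On $\mathcal E$, every query satisfies $\langle v_t,x-\hat u_t\rangle\le\varepsilon|x-\hat u_t|$, so $f_t(x)=f_t^0(x)$.

Also on $\mathcal E$, both $u$ and $\hat u_t$ lie in $K$, so the subgradients of $f_t$ on $K$ are within 1 of $\zeta_t$. Since $\|\zeta_t\|^2_{A_{v_t}^{-1}}\le\lambda+4d/\kappa=33\lambda$, the Lipschitz condition holds, and the range of $f_t$ on $K$ is at most $20/d\le1$. Together with Step 2, this gives $f_t\in\mathcal F$.

The real adversary computes $\hat u_t$ from past queries and their idealized answers. It plays $f_t$ if $f_t\in\mathcal F$, and a fixed member of $\mathcal F$ otherwise. The two games coincide on $\mathcal E$.

The real regret is always at least $-T$, and the idealized regret has second moment polynomial in $d$ and $T$. By Cauchy–Schwarz and the choice of $C$, the event $\mathcal E^c$ costs at most 1 in expectation. Therefore
$$\mathbb E\,\mathrm{Reg}([T])\ge\frac{d^2B}{16\bar k}-1\ge\frac{d^2B}{32\bar k}.\qquad∎$$
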